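\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Rule}{EEE}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vb}{\overline{V}}

\begin{document}

\title{Power Efficiency and Tail Delay Tradeoff of Energy Efficient Ethernet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the delay distribution of a FIFO Energy Efficient Ethernet (EEE) link can be made at a given power efficiency, or equivalently at a given mean vacation time $v$. Consider Markovian traffic with bounded frames and batches, load $\rho$, and delay tail exponent $\gamma$ on a link that never sleeps. As $v\to\infty$, the least delay that a causal policy can offer to all but a fraction $p$ of the frames is
$$(1-p)v+\big[\gamma^{-1}\ln(1/p)-(1-\rho)v\big]^+ +O(\sqrt v),$$
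uniformly in $p$. One policy, made of a deadline timer and a byte counter, attains this value for all $p$ at once. For Poisson traffic the order of the error is best possible, and every conventional timer and frame counter loses order $v$ at an exponentially small $p$. For batch Poisson traffic we derive a P-K formula for the delay tail. It shows that the same kind of policy minimizes the deadline miss probability exactly, whenever its counter threshold satisfies an explicit inequality. Finally, for traffic with a known law and arbitrary dependence, we give a rule that comes within a factor $1+\xi$ in mean vacation time and $2+1/\xi$ in miss probability of any causal policy, if the deadline is relaxed by one Sleep and one Wakeup.
\end{abstract}

\begin{IEEEkeywords}
Ethernet, IEEE 802.3az, queue with vacations, tail delay, optimal control, P-K formula.
\end{IEEEkeywords}

\section{Introduction}

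\IEEEPARstart{A}{n} Ethernet link has nothing to send for most of its life. The IEEE 802.3az standard, or Energy Efficient Ethernet (EEE), lets an idle interface enter a low power idle (LPI) mode, where it draws about a tenth of its normal power. The interface enters this mode through a Sleep of duration $T_s$ and leaves it through a Wakeup of duration $T_w$. Both operations run at full power and carry no data. For 10GBase-T they last $2.88\,\mu$s and $4.48\,\mu$s, which is several frame times. Saving energy therefore requires rare Wakeups, and rare Wakeups keep frames waiting.

The standard does not say when to wake up. The usual answer is burst transmission \cite{btr}, also called the $\tau\&N$ policy: wake up when the first frame has waited for time $\tau$ or when $N$ frames have arrived. Its cost has mostly been measured by the mean delay. Latency requirements, however, are commonly stated for a percentile or as a probability of missing a deadline. This paper asks which delay distributions a link can offer at a given power efficiency, and which wakeup rule offers them.

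\subsection{Previous Work}

Pan, Ye, Lee and Hu \cite{pan} observed that EEE vacations are governed by the arrivals, so that the classical vacation formula fails. For Poisson traffic they derived a generalized Pollaczek--Khinchine (P-K) formula for the mean delay. They argued that the timer and the counter compensate each other, and proposed the rule $(N-1)/\tau=\lambda$, where $\lambda$ is the frame rate. Akar \cite{akar} found the delay distribution of the timer alone. Herrer\'ia-Alonso \emph{et al.} \cite{dyn} bounded the energy that can be saved under a mean delay target. They found the timer alone to be close to their bound and recommended it for most uses. These works do not optimize the delay tail over policies.

In queueing control, a threshold on the queue length is optimal for linear holding costs \cite{heyman,bell}, and nonlinear holding costs are studied in \cite{orkenyi}. A threshold on the workload, the $D$-policy, is optimal for workload costs \cite{fk}. Such costs depend on the content of the queue, whereas a missed deadline depends on the age of a frame. Waking up as late as the known deadlines allow is familiar in real-time power management \cite{irani,miao}, and has been used to control tail latency in servers \cite{dynsleep}. Both parts of our policy are thus known. To our knowledge, the optimality of their combination and the resulting tradeoff are not.

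\subsection{Our Approach and Contributions}

A sleeping link harms two groups of frames. The frames in the buffer have delays that can be computed exactly, and a timer can protect them. The frames still to come will inherit the backlog, and only a limit on that backlog can protect them. We separate the two effects by measuring time on the idle clock of a link that never sleeps. This leads to the following results for a FIFO link.

\begin{enumerate}
\item For batch Poisson traffic, we derive a P-K formula for the delay tail under any causal wakeup rule (Theorem 1). A deadline timer with a byte counter is then exactly optimal for an explicit range of counter thresholds (Theorem 2).
\item For Markovian traffic with bounded frames and batches, we find the optimal value of every delay quantile within $O(\sqrt v)$, where $v$ is the mean vacation time. One policy attains all these values together (Theorem 3). This is our main result.
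\item For Poisson traffic, the error $O(\sqrt v)$ cannot be reduced, and no $\tau\&N$ policy attains the tradeoff (Propositions 1 and 2).
\item For traffic with a known law and arbitrary dependence, a threshold on the predicted number of late frames is near optimal for a given deadline (Theorem 4).
\end{enumerate}

Section II sets up the model. Section III treats batch Poisson traffic. Section IV derives the tradeoff and a rule for selecting the parameters, and Section V concludes. The main notations are as follows:
\begin{itemize}
\item Traffic: $a_i$ and $X_i$ are the arrival and transmission times of frame $i$, and $S_i=X_1+\dots+X_i$. The frame rate is $\lambda$ and the load is $\rho<1$.
\item Protocol: $T=T_s+T_w$. The duration of a vacation is $V$, and its mean is $\Vb$.
\item Delay: $D_i$ is the time from the arrival of frame $i$ to the end of its transmission. Its tail is $P(d)$ and its upper quantile is $Q(p)$. On an \emph{always-on} link, which never sleeps, the delay is $D_i^0$ and its tail is $P_0(d)$.
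\end{itemize}

\section{Vacation Model of a General Wakeup Policy}

The link runs in cycles. Each cycle has a vacation, made of Sleep, LPI and Wakeup, followed by a busy period that lasts until the buffer is empty. The busy period may have length zero, and a frame that arrives just as it would end is sent in it. We assume the following:
\begin{itemize}
\item The first cycle starts at time $0$ with an empty buffer, and $0<a_1\le a_2\le\cdots$.
\item Frames are sent in FIFO order, and $X_i>0$ is known when frame $i$ arrives.
\item A \emph{policy} chooses the start of each Wakeup, at least $T_s$ after the start of the cycle.
\end{itemize}
A policy is \emph{causal} if these epochs are stopping times of a filtration $(\mathcal F_t)$ that satisfies the usual conditions and contains the past traffic. It may use the whole history and may randomize. When the traffic is Poisson or Markovian, it is assumed to be so with respect to $(\mathcal F_t)$.

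\subsection{Idle Clock}

The always-on link has been idle for a total time
$$u_i=\max_{j\le i}\,(a_j-S_{j-1})$$
when it starts frame $i$. Hence $D_i^0=u_i+S_i-a_i$. Put
$$S(x)=\sum_{u_i\le x}X_i,\qquad t(x)=x+S(x).$$
For a given policy, let $x_k$ be the total length of its first $k$ vacations, with $x_0=0$. The next lemma is a sample-path comparison of the kind used by Doshi \cite{doshi}.

\begin{Lemma}
Cycle $k$ sends exactly the frames with $x_{k-1}<u_i\le x_k$ and ends at time $t(x_k)$. For these frames,
\begin{equation}\label{clock}
D_i=x_k+S_i-a_i=D_i^0+x_k-u_i .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Suppose that the first $k-1$ cycles sent the $n$ frames with $u_i\le x_{k-1}$. Transmission resumes at time $x_k+S_n$. A frame $i>n$ is sent in this busy period if and only if $a_j\le x_k+S_{j-1}$ for all $n<j\le i$, that is, $u_i\le x_k$. It then leaves at time $x_k+S_i$.
\end{IEEEproof}

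When we study one cycle, we restart the time, the idle clock and the frame numbers at its beginning, and we condition on the past. Then (\ref{clock}) holds with $V$ in place of $x_k$. We write $s$ for the start of the Wakeup, so that $V=s+T_w$. We write $A(t)$ for the total transmission time of the frames that arrive in $(0,t]$, and $L(d)$ for the number of frames of the cycle with $D_i>d$. Such frames are called \emph{late}.

\subsection{Power Efficiency and Tail Delay}

We assume throughout that $\E\#\{i:u_i\le H\}/H$ is finite and tends to some $\nu\in(0,\infty)$ as $H\to\infty$. For batch Poisson and Markovian traffic, $\nu=\lambda/(1-\rho)$. Let
\begin{align*}
n(H)&=\#\{k\ge1:x_k\le H\},\\
m(H,d)&=\#\{i:u_i\le H,\ D_i>d\},
\end{align*}
and define
\begin{equation}
\frac1{\Vb}=\limsup_{H\to\infty}\frac{\E n(H)}{H},\quad
P(d)=\limsup_{H\to\infty}\frac{\E m(H,d)}{\nu H}.
\end{equation}
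We define $P_0$ from $D_i^0$ in the same way, and set
$$Q(p)=\inf\{d\ge0:P(d)\le p\}.$$
For independent and identically distributed (i.i.d.) cycles of finite mean, these are the usual quantities $\Vb=\E V$ and $P(d)=\E L(d)/(\nu\Vb)$.

Let $\varphi_h$ and $\varphi_l$ be the full power and the LPI power. As in \cite{pan}, the power efficiency is
\begin{equation}
\eta=\Big(1-\frac T{\Vb}\Big)\frac{(1-\rho)(\varphi_h-\varphi_l)}{\varphi_h}.
\end{equation}
A requirement on $\eta$ is therefore a requirement on $\Vb$. All our lower bounds pass from one cycle to the long run through the following lemma.

\begin{Lemma}
Let $\alpha,\beta$ be real. Suppose that, given any past, every bounded causal vacation satisfies $\E L(d)\ge\alpha\E V-\beta$. Then every causal policy satisfies $\nu P(d)\ge\alpha-\beta/\Vb$.
\end{Lemma}
\begin{IEEEproof}
Fix $H>T$. Modify the policy so that it starts a Wakeup as soon as permitted once its total vacation time has reached $H-T$. Let $k^*$ be the first cycle of the modified policy with $x_{k^*}\ge H-T$. Only this last vacation can have been shortened. We have $x_{k^*}\le H$, $k^*\le H/T$ and $|k^*-n(H)|\le1$.

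By Lemma 1, each late frame of these $k^*$ cycles is counted by $m(H,d)$ for the original policy. The event $\{k\le k^*\}$ is known when cycle $k$ starts. Summing the hypothesis over the cycles gives
$$\E m(H,d)\ge\alpha\E x_{k^*}-\beta\E k^* .$$
Divide by $H$, and let $H\to\infty$ along a sequence on which $\E n(H)/H\to1/\Vb$.
\end{IEEEproof}

An \emph{unrestricted} policy may also idle while awake, or go to sleep between two frames. It still sends every frame, in FIFO order. Let $w(H)$ be the time it spends at full power during its first $H$ units of time without transmission. We define its $1/\Vb$ as $\limsup\E w(H)/(TH)$, which agrees with the definition above. This extra freedom is worth at most $T$ in delay.

\begin{Lemma}
For each unrestricted causal policy there is a causal policy with at least the same $\Vb$, under which every delay is larger by at most $T$.
\end{Lemma}
\begin{IEEEproof}
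Let the unrestricted policy start frame $i$ at time $y_i+S_{i-1}$. Then $y_i$ is nondecreasing and $y_i\ge u_i$. Given $x_{k-1}$, let $i_k$ be the first frame with $u_i>x_{k-1}$, and put $x_k=y_{i_k}+T$. This vacation is longer than $T$. Its Wakeup starts $T_s$ after the unrestricted policy starts frame $i_k$, so the new policy is causal. The frames of cycle $k$ have $y_i\ge x_k-T$, which gives the claim on delays.

Finally, $y_{i_{k+1}}-y_{i_k}>T$. This stretch of time without transmission is either spent wholly at full power or contains a complete Sleep and Wakeup. Hence $w(H)\ge T(n(H)-1)$.
\end{IEEEproof}

\subsection{Deadline Timer and Byte Counter}

Fix a deadline $\Delta>T$ and a threshold $0\le b\le\Delta-T$. By (\ref{clock}), a buffered frame meets the deadline if and only if the Wakeup starts no later than its \emph{expiry time}
\begin{equation}\label{expiry}
e_i=a_i-S_i+\Delta-T_w .
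\end{equation}
The \emph{$\Delta\&b$ policy} starts the Wakeup at the first $t\ge T_s$ at which $A(t)\ge b$, or $t\ge e_i$ for some buffered frame $i$. It needs one register for the backlog and one for the smallest expiry time. Unlike the timer of the $\tau\&N$ policy, its timer can be moved earlier by later arrivals.

\begin{Lemma}
For any traffic, the $\Delta\&b$ policy gives every frame
$$D_i\le\max\{\Delta,\ D_i^0+b+T\}.$$
\end{Lemma}
\begin{IEEEproof}
If $s=T_s$, then $D_i-D_i^0\le V=T$. Suppose that $s>T_s$. A frame with $a_i<s$ has $e_i\ge s$, so $D_i\le\Delta$. Let $j$ be the first frame with $a_j\ge s$. The counter did not fire before $s$, so $S_{j-1}<b$. Thus $u_i\ge s-b$ for $i\ge j$, and $D_i-D_i^0=V-u_i\le b+T_w$.
\end{IEEEproof}

\section{P-K Formula of Tail Delay}

In this section, batches of frames arrive as a Poisson process of rate $\lambda_0$. The batches are nonempty and i.i.d., with $\lambda<\infty$ and $\rho<1$. Their law is otherwise arbitrary and may be heavy-tailed. We fix a deadline $d$ and compute the expiry times with $\Delta=d$. Let
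$$M(t)=\#\{i:a_i\le e_i<t\}$$
be the number of frames that expire in the buffer if the Wakeup is postponed to time $t$.

\begin{Theorem}
For batch Poisson traffic and any causal Wakeup time $s$ with finite mean,
\begin{align}\label{pk}
\E L(d)={}&\nu\int_0^{T_w}\!P_0(d-y)\,dy+\E M(s)\nonumber\\
&+\nu\,\E\int_0^s P_0\big(d-T_w-A(t)\big)\,dt .
\end{align}
\end{Theorem}
\begin{IEEEproof}
On the idle clock, the busy periods of the always-on link are i.i.d. and occur as a Poisson process of rate $\lambda_0$. The mean number of frames with $D_i^0>x$ in one of them is therefore $\nu P_0(x)/\lambda_0$.

Let $G_d(z)$ be the mean number of late frames that arrive in a busy period started by a workload $z$. This workload acts as a vacation of length $z$, so Lemma 1 gives
\begin{equation}\label{G}
G_d(z)=\nu\int_0^zP_0(d-y)\,dy .
\end{equation}
Consider a batch with total transmission time $B$. Let $l(z)$ be the number of its frames that are late when it finds a workload $z$. By (\ref{G}), $G_d(z+B)-G_d(z)=G_{d-z}(B)$. Now count the frames with $D_i^0>d-z$ in an always-on busy period, separating its first batch from the rest. This gives
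\begin{equation}\label{gen}
\lambda_0\E\big[l(z)+G_d(z+B)-G_d(z)\big]=\nu P_0(d-z).
\end{equation}

The late frames of the cycle are of three kinds. First, there are the $M(s)$ frames that expire in the buffer. Second, there are the frames that arrive by time $s$ with $e_i<a_i$, that is, with $T_w+S_i>d$. Third, there are late frames that arrive after $s$. Their conditional mean number at time $s$ is $G_d(T_w+A(s))$.

Write the last quantity as $G_d(T_w)$ plus its increments over the batches. The last two kinds together then have mean
$$G_d(T_w)+\E\sum\big[l(z)+G_d(z+B)-G_d(z)\big].$$
The sum runs over the batches in $(0,s]$, with $z=T_w+A(t-)$ for a batch at time $t$. The compensation formula for Poisson processes and (\ref{gen}) give (\ref{pk}).
\end{IEEEproof}

The last two terms of (\ref{pk}) are the two harms of sleeping. The timer controls the first, and the counter controls the second. The associated stopping problem is not monotone, since a frame that has expired costs nothing more. The next theorem gives a condition under which giving up a frame never pays.

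\begin{Theorem}
Consider batch Poisson traffic, $d>T$ and $0\le b\le d-T$. Put $p_b=P_0(d-T_w-b)$ and suppose that
\begin{equation}\label{cond}
\nu p_b\,(d+1/\lambda_0)\le1 .
\end{equation}
Let $V^*$ and $P^*$ be the mean vacation time and the value of $P(d)$ under the $d\&b$ policy. Then every causal policy satisfies
\begin{equation}\label{line}
P(d)\ge p_b-(p_b-P^*)\,V^*/\Vb .
\end{equation}
Thus no causal policy with the same power efficiency has $P(d)<P^*$. If $P^*\le p_b$, this also holds for all higher power efficiencies.
\end{Theorem}
\begin{IEEEproof}
Put $\theta=\nu p_b$ and
$$\Phi(t)=M(t)+\int_0^t\big[\nu P_0(d-T_w-A(y))-\theta\big]dy .$$
By Theorem 1, $\E L(d)-\theta\E V$ equals $\E\Phi(s)$ plus a constant. We show that the Wakeup time $s^*$ of the $d\&b$ policy minimizes $\E\Phi(s)$.

Let $s_b$ be the first $t\ge T_s$ with $A(t)\ge b$. It has finite mean. Let $t_1<t_2<\cdots$ be the distinct values in $[T_s,s_b)$ of the expiry times with $e_i\ge a_i$, and put $t_j=\infty$ once they are exhausted. These are stopping times. If $e_i<\max(a_i,T_s)$, then (\ref{expiry}) gives $S_i>d-T\ge b$, and so
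\begin{equation}\label{early}
s_b\le\max(a_i,T_s).
\end{equation}
It follows that $s^*=\min(s_b,t_1)$.

The process $\Phi$ is nonincreasing on $[T_s,s^*]$ and nondecreasing on $[s_b,\infty)$. Hence $\Phi(s)\ge\Phi(s')$, where $s'=\min(\max(s,s^*),s_b)$. Each expiry adds at least one to $M$, so
$$\Phi(s')-\Phi(s^*)\ge\sum_{j}\mathbf 1_{\{t_j<s'\}}\big[1-\theta\big(\min(t_{j+1},s_b)-t_j\big)\big].$$
Let $i$ be the first frame to arrive after $t_j$. Either it expires in $[a_i,a_i+d]$, or (\ref{early}) applies. In both cases $\min(t_{j+1},s_b)\le a_i+d$. The event $\{t_j<s'\}$ is known at time $t_j$, and $a_i-t_j$ has conditional mean $1/\lambda_0$. By (\ref{cond}), every term of the sum has nonnegative mean. The subtracted parts total at most $\theta s_b$, so we may take means term by term.

Thus $\E L(d)-\theta\E V\ge(\nu P^*-\theta)V^*$ for every bounded causal vacation. Lemma 2 gives (\ref{line}).
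\end{IEEEproof}

For an example, take the 10GBase-T link of \cite{pan} with Poisson frames of length $1\,\mu$s, $\lambda=1/3$ frames/$\mu$s and $d=30\,\mu$s. Kingman's bound \cite{asm} gives $p_b\le P_0(T_s)<0.03$, while $\nu(d+1/\lambda_0)=16.5$. Condition (\ref{cond}) then holds for every $b\in[0,d-T]$. Theorem 2 describes the high-reliability end of the tradeoff. The next section covers all reliability levels, asymptotically.

\section{Power Efficiency and Tail Delay Tradeoff}

\subsection{Optimal Delay Quantiles}

By \emph{Markovian traffic} we mean a batch Markovian arrival process with a finite irreducible phase process $J(t)$, bounded batches and $0<\rho<1$. The transmission times are i.i.d., independent of the arrivals, and lie in an interval $[X_{\min},X_{\max}]\subset(0,\infty)$. This class includes Poisson, Markov-modulated Poisson and phase-type renewal arrivals. A policy may observe the phase. Below, $c$ and $C$ denote positive constants that depend only on the traffic law, $T_s$ and $T_w$. They may change from line to line.

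Let $\gamma$ be the positive root of
$$\lim_{t\to\infty}t^{-1}\ln\E e^{\gamma A(t)}=\gamma .$$
For Poisson traffic this reads $\lambda(\E e^{\gamma X_1}-1)=\gamma$. Let $K(t)$ count the frames that arrive in $(0,t]$, and put
$$\Xi(t)=\sup_{y\le t}\big(|A(y)-\rho y|+|K(y)-\lambda y|\big).$$
We use three standard facts on Markov additive processes and their queues \cite[Chs.~XI and XIII]{asm}.
\begin{itemize}
\item[(F1)] There is a positive function $h$ such that $h(J(t))e^{\gamma(A(t)-t)}$ is a martingale.
\item[(F2)] Each of $A(t)-\rho t$ and $K(t)-\lambda t$ is a bounded process plus a martingale whose predictable quadratic variation grows at a bounded rate. By optional stopping and Doob's inequality, a stopping time $\sigma$ with finite mean satisfies
$$|\E A(\sigma)-\rho\E\sigma|\le C,\qquad \E\Xi(\sigma)\le C\sqrt{1+\E\sigma}.$$
\item[(F3)] $P_0(x)\le Ce^{-\gamma x}$. For Poisson traffic we also use $P_0(x)\ge ce^{-\gamma x}$ for $x\ge0$.
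\end{itemize}

\begin{Lemma}
For Markovian traffic, given any past, every causal vacation with finite mean satisfies, for $0\le z\le d$,
\begin{align}
\big|\E L(d)-\nu\E(V-d)^+\big|&\le C\sqrt{\E V},\label{bulk}\\
\E L(d)&\ge c\,e^{-\gamma(d-z)}(\rho\E V-z-C).\label{tail}
\end{align}
\end{Lemma}
\begin{IEEEproof}
The cycle ends at the stopping time $Y$ at which $t-A(t)$ first reaches $V$. Applying (F2) to $\min(Y,n)$ and letting $n\to\infty$ gives $(1-\rho)\E Y\le\E V+C$. Since $V\ge T$, the variable $\Xi=\Xi(Y)$ has mean at most $C\sqrt{\E V}$.

By (\ref{clock}), a frame that arrives at time $t\le Y$ has delay within $\Xi$ of $V-(1-\rho)t$. It is late if $(1-\rho)t<V-d-\Xi$, and it is not late if $(1-\rho)t\ge V-d+\Xi$. Moreover, $(1-\rho)Y\ge V-\Xi$. Counting the arrivals gives
$$|L(d)-\nu(V-d)^+|\le(\nu+1)\Xi,$$
which proves (\ref{bulk}).

For (\ref{tail}), choose $\ell>0$ with $h_{\max}e^{-\gamma\ell}\le h_{\min}/2$. From any phase, let $\pi$ be the probability that $A(t)-t$ exceeds $d-z$ before it reaches $-\ell$. The jumps are bounded, so (F1) gives
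$$h_{\min}\le\pi h_{\max}e^{\gamma(d-z+C)}+h_{\min}/2 .$$
Hence $\pi\ge ce^{-\gamma(d-z)}$.

The busy period starts with workload $Z=A(V)$. Cut it at the first passages of the workload to $Z-\ell,Z-2\ell,\dots$. At least $(Z-z)/\ell-1$ of these descents end at a level $z$ or higher. During each of them the workload rises by more than $d-z$ with conditional probability at least $ce^{-\gamma(d-z)}$. The last frame of the batch that causes this rise is late. Since $\E Z\ge\rho\E V-C$ by (F2), we obtain (\ref{tail}).
\end{IEEEproof}

We can now state the tradeoff. Define
\begin{equation}\label{front}
q_v(p)=(1-p)v+\Big[\frac1\gamma\ln\frac1p-(1-\rho)v\Big]^+ .
\end{equation}

\begin{Theorem}
For Markovian traffic there are constants $C_0$ and $C$ such that the following hold for all sufficiently large $v$.
\begin{enumerate}
\item Every causal policy with $\Vb\ge v$, even an unrestricted one, satisfies
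$$Q(p)\ge q_v(p)-C\sqrt v\quad\text{for all }p\in(0,1).$$
\item The $\Delta\&b$ policy with $\Delta=v+C_0\sqrt v$ and $b=\rho\Delta$ has $\Vb\ge v$ and
$$Q(p)\le q_v(p)+C\sqrt v\quad\text{for all }p\in(0,1).$$
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
\emph{Part 1.} By Lemma 3 we may leave unrestricted policies aside. Inserting $2\sqrt{\E V}\le\E V/\sqrt v+\sqrt v$ into (\ref{bulk}) gives
$$\E L(d)\ge(\nu-C/\sqrt v)\,\E V-(\nu d+C\sqrt v).$$
By Lemma 2, $P(d)\ge1-(d+C\sqrt v)/v$. Hence $Q(p)\ge(1-p)v-C\sqrt v$. This proves the claim for $p\ge p^*$, where
\begin{equation}
p^*=e^{-\gamma(1-\rho)v}.
\end{equation}

Next use (\ref{tail}) with $z=\rho v-C-1$, where $C$ is the constant in (\ref{tail}). Lemma 2 gives
$$P(d)\ge\frac cv\,e^{-\gamma(d-\rho v)}\quad\text{for }d\ge\rho v .$$
By monotonicity, $P(d)\ge c/v>p^*$ for $d\le\rho v$ when $v$ is large. For $p<p^*$ it follows that
$$Q(p)\ge\rho v+\gamma^{-1}\ln(1/p)-C\ln v\ge q_v(p)-C\ln v .$$

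\emph{Part 2.} Let $b=\rho\Delta$, with $\Delta$ so large that $b\le\Delta-T$. We first show that $V$ is close to $\Delta$. Suppose that $s<\Delta$. If the counter fires, then $\rho s+\Xi(\Delta)\ge\rho\Delta$. If the timer fires for frame $i$, then $s\ge e_i\ge\Delta-T_w-\Xi(\Delta)$. In every case $V\ge\Delta-\Xi(\Delta)/\rho$. The first frame ensures that $V\le\Delta+a_1$, and $a_1$ has bounded second moment from every phase. By (F2),
$$\E|V-\Delta|\le C_1\sqrt\Delta$$
for a constant $C_1$. Take $C_0=2C_1$. For large $v$ and any past, we get $\E V\ge v$ and $\E|V-v|\le C\sqrt v$.

Summing conditional means over the cycles gives $\E x_{n(H)+1}\ge v\,(\E n(H)+1)$. Also, $x_{n(H)+1}-H$ is at most the largest of the first $H/T+1$ vacations, whose mean is $O(\sqrt H)$. Therefore $\Vb\ge v$. In the same way, $\E m(H,d)$ is at most $\E n(H)+1$ times the largest value of $\E L(d)$ over the starting phases. By (\ref{bulk}), there is a constant $C_2$ with
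$$P(d)\le(1-d/v)^++C_2/\sqrt v .$$
For $p\ge C_2/\sqrt v$ this gives $Q(p)\le(1-p)v+C_2\sqrt v$.

For smaller $p$ we use Lemma 4, by which $P(d)\le P_0(d-\rho\Delta-T)$ for $d\ge\Delta$. By (F3),
\begin{align*}
Q(p)&\le\max\{\Delta,\ \rho\Delta+T+\gamma^{-1}\ln(C/p)\}\\
&\le\max\{v,\ \rho v+\gamma^{-1}\ln(1/p)\}+C\sqrt v .
\end{align*}
The last maximum equals $q_v(p)+pv$, and $pv<C_2\sqrt v$.
\end{IEEEproof}

Up to a shift of $O(\sqrt v)$, the delay under this one policy is thus stochastically smaller than under any causal policy with $\Vb\ge v$. To this accuracy there is no conflict between the median and the extreme percentiles.

\subsection{Timer versus Counter}

The term $\gamma^{-1}\ln(1/p)$ is the queueing delay caused by the traffic itself. For small $p$, the tradeoff (\ref{front}) reads
\begin{equation}\label{max}
q_v(p)\approx\max\{v,\ \rho v+\gamma^{-1}\ln(1/p)\}.
\end{equation}
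The timer enforces the first entry and the counter the second. Down to the level $p^*$, the queueing delay is hidden inside the vacation. Beyond that level, sleeping adds only $\rho v$ to it.

Compare this with the timer alone, for Poisson traffic and $\tau\ge T_s$. Its mean vacation time is $v=1/\lambda+\tau+T_w$. After the first arrival, the link behaves as if it held a workload of at least $\tau+T_w$. By (\ref{G}) and (F3), $P(d)\ge(c/v)\min\{1,e^{-\gamma(d-v)}\}$. For $p<c/v$ this gives
$$Q(p)\ge v+\gamma^{-1}\ln(1/p)-C\ln v .$$
The two delays now add. At every $p\le p^*$ the timer loses at least $(1-\rho)v-O(\sqrt v)$, which at light load is most of a vacation. Adding a frame counter does not close the gap.

\begin{Proposition}
Consider Poisson traffic with transmission times in $[X_{\min},X_{\max}]$. There is $\delta>0$ such that, for large $v$, every $\tau\&N$ policy with $\Vb=v$ has $Q(p^*)\ge(1+\delta)v$. This includes the cases $\tau=\infty$ and $N=\infty$.
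\end{Proposition}

\begin{Proposition}
For the same traffic there is $\varepsilon>0$ such that, for large $v$, every causal policy with $\Vb\ge v$ has $Q(p^*)\ge v+\varepsilon\sqrt v$.
\end{Proposition}

Both propositions are proved in the Appendix. Since $q_v(p^*)\le v$, the second shows that the order of the error in Theorem 3 is best possible. The losses of order $v$ occur at levels $p$ where the queueing delay is comparable with the vacation. The smaller $\gamma$ is, the less extreme these levels are. Theorem 3 gives the following selection rule.

\begin{Rule}
Obtain $v$ from the required power efficiency. Set the deadline $\Delta$ above $v$ by a margin of order $\sqrt v$, and set the byte counter to $b=\rho\Delta$.
\end{Rule}

To leading order the rule needs only the load. For frames of equal size, the counter fires at about $\lambda\Delta$ frames. The ratio $(N-1)/\tau=\lambda$ proposed in \cite{pan} is therefore the right one for the whole delay distribution, once the timer takes the queued work into account.

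\subsection{Traffic with Arbitrary Dependence}

For general traffic, the past may warn of a coming burst, and the backlog alone no longer measures the danger. We now keep only the assumptions of Section II and suppose that the traffic law is known. The following rule adapts the cost balancing idea of \cite{dooly,levi}. The difficulty here is that two policies reach the same point of the idle clock at different times, and hence with different information.

Fix $d>0$ and $r>0$, and use the global times and frame numbers. Consider a cycle that starts at the idle-clock point $x$, that is, at time $t(x)$. To each frame with $u_i>x$ and $D_i^0\le d$, assign the tolerance
$$f_i=\max\{T,\ u_i-x+d-D_i^0\}.$$
A vacation longer than $f_i$ makes this frame late. Let $\Gamma(y)=\#\{i:f_i\le y\}$. The decision to extend the vacation beyond $y$ is taken with the information
$$\mathcal G_y=\mathcal F_{t(x)+(y-T_w)^+}.$$
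Let $\Lambda$ be the dual optional projection of $\Gamma$ on $(\mathcal G_y)$ \cite[Ch.~VI]{dm}. This is the adapted, right-continuous, nondecreasing process with
\begin{equation}\label{proj}
\E\int g\,d\Gamma=\E\int g\,d\Lambda
\end{equation}
for all nonnegative optional processes $g$. It exists because $x$ is $\mathcal G_0$-measurable and $\Gamma(y)\le\#\{i:u_i\le x+y\}$. It vanishes for $y<T$. Its increments are the predicted numbers of frames made late by sleeping a little longer.

The \emph{risk policy} takes $V=\inf\{y:\Lambda(y)\ge r\}$, with $\inf\emptyset=\infty$. It is causal by the definition of $\mathcal G_y$.

\begin{Theorem}
Let $v,p,\xi>0$, and suppose that some causal policy has $\Vb\ge v$ and $P(d)\le p$. Then the risk policy with $r=\nu vp/\xi$ has
$$\Vb\ge\frac v{1+\xi},\qquad P(d+T)\le\Big(2+\frac1\xi\Big)p .$$
\end{Theorem}
\begin{IEEEproof}
Primes refer to the competing policy. Fix $H$, and consider a cycle of the risk policy that starts at $x$. Let $x'_j$ be the first point of the competitor beyond $x$, and put $V'=x'_j-x$. The competitor starts this Wakeup at time
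$$x'_j-T_w+S(x'_{j-1})\le t(x)+V'-T_w,$$
because $x'_{j-1}\le x$. Both $x'_{j-1}$ and $x'_j$ are known at that time. Hence $\{V'\le y\}\in\mathcal G_y$, and $V'$ is a stopping time of $(\mathcal G_y)$.

Let $I$ be the set of frames with $f_i<V'$, $f_i\le V$ and $x+f_i\le H$. By Lemma 1, they are all late under the competitor. They satisfy $x<u_i\le\min(x+V,H)$, so different cycles give disjoint sets. Since $\Lambda(V)\ge r$ when $V$ is finite, (\ref{proj}) yields
$$\E|I|\ge r\Pr\{V<V',\ x+V\le H\}.$$
If instead $V'\le V$, the competitor has a point in $(x,x+V]$. Summing over the cycles gives
$$\E n(H)\le\E n'(H)+\E m'(H,d)/r .$$
Thus $1/\Vb\le1/v+\nu p/r=(1+\xi)/v$.

A frame of the cycle with $D_i^0\le d$ and $D_i>d+T$ has $f_i<V$. By (\ref{proj}), the conditional mean number of such frames is at most that of $\Lambda(V-)$, and $\Lambda(V-)\le r$. Summing over the $n(H)+1$ cycles with $x\le H$ gives
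$$P(d+T)\le P_0(d)+\frac r{\nu\Vb}\le p+\frac{1+\xi}{\xi}\,p ,$$
where $P_0(d)\le P'(d)\le p$ by Lemma 1.
\end{IEEEproof}

By Lemma 3, an unrestricted competitor is covered by applying the theorem with $d+T$ in place of $d$.

\section{Conclusion}

For a FIFO link with Markovian traffic, we have found the tradeoff between power efficiency and every delay quantile within $O(\sqrt v)$. One deadline timer and one byte counter attain it. For batch Poisson traffic, the same pair is exactly optimal under condition (\ref{cond}). These results make precise the observation of \cite{pan} that the two devices compensate each other: the timer protects the frames that have arrived, and the counter protects those still to come. Under arbitrary dependence, a threshold on the predicted number of late frames takes over both roles.

We have not determined the exact optimum at finite $v$ for targets loose enough that frames should be allowed to expire. Other service orders and paths of several links also remain open.

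\appendices
\section{Failure of the $\tau\&N$ Policy}

\begin{IEEEproof}[Proof of Proposition 1]
The policy starts its Wakeup at $\max\{T_s,\min(a_1+\tau,a_N)\}$. Hence
$$v\le T+\min\{1/\lambda+\tau,\ N/\lambda\}.$$
With $t_0=v-T-1/\lambda$, this gives $\tau\ge t_0$ and $N>\lambda t_0$.

Fix a small $\delta>0$ and let $k=\lceil3\delta v/X_{\min}\rceil$. Consider the event that exactly $k$ frames arrive in $(0,\delta v]$ and exactly $\lfloor\lambda t_0\rfloor-k$ arrive in $(\delta v,t_0]$. On this event neither the timer nor the counter fires before $t_0$. For large $v$, frame $k$ then has delay at least
$$t_0+kX_{\min}-\delta v>(1+\delta)v .$$

By Stirling's bound, a Poisson variable with mean $\mu$ equals $n\ge1$ with probability at least $e^{-(n-\mu)^2/\mu}/(e\sqrt n)$. Both counts above differ from their means by at most $C\delta v$, and both means are at least $\lambda\delta v$. The event therefore has probability at least $e^{-C\delta v}/(Cv)$, with $C$ independent of $\delta$. It follows that
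$$P\big((1+\delta)v\big)\ge\frac{e^{-C\delta v}}{Cv^2}.$$
If $C\delta<\gamma(1-\rho)$, this exceeds $p^*$ for large $v$.
\end{IEEEproof}

\section{Sharpness of the Error Term}

\begin{IEEEproof}[Proof of Proposition 2]
Put $d=v+\varepsilon\sqrt v$ and $t_0=v+2\varepsilon\sqrt v$. Let $s_0$ be the first time at which $A(t)\ge\rho v+2\varepsilon\sqrt v$. By the central limit theorem for first passage times, $(s_0-v)/\sqrt v$ converges in law to a normal variable. Its mean is $2\varepsilon/\rho$, and its variance is positive and does not depend on $\varepsilon$. For small $\varepsilon$, Fatou's lemma shows that $\E[\min(t_0,s_0)-v]/\sqrt v$ has a negative upper limit. Hence $\E\min(t_0,s_0)\le v-T_w-1$ for large $v$.

Every bounded causal Wakeup time satisfies
$$s\le\min(t_0,s_0)+\mathbf 1_{\{s>t_0\}}(s_0-t_0)^++(s-s_0)^+ .$$
Given the history at $t_0$, the mean of $(s_0-t_0)^+$ is at most $Cv$. If $s>t_0$ and $a_1\le\varepsilon\sqrt v$, the first frame is late. The middle term therefore has mean at most
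$$Cv\big(\E L(d)+e^{-\lambda\varepsilon\sqrt v}\big).$$
For the last term, Theorem 1 and (F3) give
$$\E L(d)\ge c\,p^*e^{\gamma\varepsilon\sqrt v}\,\E(s-s_0)^+ .$$
For large $v$ we conclude that
$$\E V\le v-\tfrac12+R\,\E L(d),\qquad R=Ce^{-\gamma\varepsilon\sqrt v}/p^* .$$
Lemma 2 now gives $P(d)\ge1/(2\nu vR)$, which exceeds $p^*$ for large $v$.
\end{IEEEproof}

\end{document}
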